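# The Exact Convergence Gap of Lightweight Federated Learning over Wireless Edge Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lightweight federated learning (LTFL) evaluates gradients at pruned models, quantizes them, and averages the packets that survive the uplink. Hou et al. bounded its convergence gap from above. We determine the worst-case gap of the same algorithm. For vanishing learning rates, we obtain its exact value in closed form, for arbitrary data sizes, packet error rates and pruning ratios. The formula also gives the exact threshold on gradient growth at which the gap becomes infinite. For each fixed learning rate up to $1/L$, we give bounds that match up to absolute constants in an explicit parameter range. Finally, we remove the assumption of bounded model parameters. With balanced links, zero initialization and pruning ratio $\rho\to0$, the best guarantee attainable by LTFL is then $(4/\pi+o(1))L\Delta\sqrt\rho$, where $L$ is the smoothness constant and $\Delta$ the initial suboptimality.

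## 1 Introduction

Federated learning (FL) lets edge devices train a common model while their data stay local. In a wireless deployment, three effects perturb the gradient that the server uses.

- *Packet errors.* Only a random subset of the devices is heard.
- *Quantization.* Each gradient is described by few bits.
- *Pruning.* Each gradient is evaluated at a sparse copy of the model.

The LTFL framework of Hou et al. [1] covers all three. In the notation of Sections 2 and 3, their main theorem states that for $\eta=1/L$ and $\upsilon_2<1/12$,

$$
\mathcal E_\Omega\le\frac{1}{(1-12\upsilon_2)T}\Big[2L\Delta+\sum_{n=0}^{\Omega}\sum_{u=1}^U\big(3(\sigma_u^n)^2+3L^2D^2\rho_u^n+12\upsilon_1a_uq_u^n\big)\Big].\tag{1}
$$

The non-vanishing part of this bound serves as their objective for resource allocation. It therefore matters how closely it describes the algorithm.

### 1.1 Related Works

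One line of work studies unreliable links. Chen et al. [2] related packet errors to convergence for strongly convex losses. Wang et al. [3] treated non-convex losses with outages and quantization. They bounded the persistent error by a $\chi^2$-divergence between the mean aggregation weights and the data weights, and we adopt their use of mean weights. Rodio et al. [4] gave a total-variation bound for strongly convex losses. Participation bias can also be removed by changing the aggregation rule, through reweighting [4] or gradient memory [5].

A second line studies pruning. Lin et al. [6] analyzed gradients taken at pruned weights, and Ren et al. [7] combined pruning with packet errors. Like (1), these bounds depend on the size of the iterates. The analyses of Khaled and Richtárik [8] and Shulgin and Richtárik [9] avoid this dependence for strongly convex and quadratic losses, respectively.

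A third line concerns tightness. Ajalloeian and Stich [10] bounded the error of stochastic gradient descent with a generic bias, and Shyam and Bullins [11] proved lower bounds of matching order. Su et al. [12] found the minimax error under adversarial dropouts up to a constant factor. These lower bounds use an adversarial oracle or adversarial dropouts, so they do not determine the gap of LTFL.

**Table 1.** Comparison with the closest results.

| | [2], [4] | [3] | [6] | [7] | [12] | [1] | This paper |
|---|---|---|---|---|---|---|---|
| Lost updates | ✓ | ✓ | | ✓ | ✓ | ✓ | ✓ |
| Quantization | | ✓ | | | | ✓ | ✓ |
| Pruning | | | ✓ | ✓ | | ✓ | ✓ |
| Matching lower bound | | | | | ✓ | | ✓ |
| Exact constant and threshold | | | | | | | ✓ |

### 1.2 Motivations and Contributions

An upper bound alone cannot tell which of its terms are real. We keep the LTFL update unchanged and bound its gap from both sides.

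- We improve every term of (1) and enlarge its range of validity (Theorem 1).
- Our main result is the exact worst-case gap for vanishing learning rates, together with the exact threshold on $\upsilon_2$ (Theorem 2).
- We determine the gap at fixed learning rates up to absolute constants (Theorem 3). For $U$ devices with equal parameters and a fixed error rate, (1) overstates the quantization, pruning and transmission terms by factors of order $U^2$, $U$ and $U$.
- We show that the devices can always cancel the transmission bias by withholding packets (Theorem 4). We also remove the bounded-parameter assumption, with a sharp leading constant (Theorem 5).

Section 2 describes the model and Section 3 gives the convergence analysis. Section 4 evaluates fixed learning rates, Section 5 draws the design consequences, and Section 6 concludes. All proofs are in the appendices.

## 2 System Model

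A server coordinates $U$ devices. Device $u$ holds a fraction $a_u>0$ of the data, with $\sum_ua_u=1$. The error rates, pruning ratios and quantization variances below are prescribed in advance. We call them *static* if they do not depend on the iteration $n$, and we omit $n$ when it is clear.

### 2.1 Transmission Model

The transmission power of device $u$ determines its packet error rate $q_u^n\in[0,1)$. Put $s_u^n=1-q_u^n$. The reception indicators $\alpha_u^n\sim\mathrm{Bernoulli}(s_u^n)$ are independent of each other and of the past.

The aggregate in [1] is undefined when no packet arrives. As in [3], the transmission is then repeated. Thus $\boldsymbol\alpha^n$ is conditioned on $Z^n=\sum_ua_u\alpha_u^n>0$, an event of probability $P=1-\prod_uq_u^n$. A subscript $0$, as in $\mathbb E_0$, denotes the unconditioned law.

### 2.2 Wireless Federated Learning Model

The objective is $F=\sum_ua_uF_u$ on $\mathbb R^V$. An *instance* consists of the local losses $F_u$ and a starting point $\boldsymbol w^0$. For a learning rate $\eta$, write

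$$
T=\Omega+1,\quad h=L\eta,\quad \Delta=F(\boldsymbol w^0)-\inf F,\quad \mathcal E_\Omega=\frac1T\sum_{n=0}^{\Omega}\mathbb E\|\nabla F(\boldsymbol w^n)\|^2 .
$$

### 2.3 Model Pruning

Device $u$ forms $\hat{\boldsymbol w}_u^n$ by zeroing the $\rho_u^nV$ entries of $\boldsymbol w^n$ of smallest magnitude. Here $\rho_u^nV\in\{0,\dots,V-1\}$, and ties are broken by index. Hence

$$
\|\boldsymbol w^n-\hat{\boldsymbol w}_u^n\|\le\sqrt{\rho_u^n}\,\|\boldsymbol w^n\|.\tag{2}
$$

### 2.4 Gradient Quantization

Device $u$ sends $\nabla F_u(\hat{\boldsymbol w}_u^n)+\boldsymbol\omega_u^n$. Given the past, the errors $\boldsymbol\omega_u^n$ are independent of each other and of $\boldsymbol\alpha^n$. They satisfy

$$
\mathbb E[\boldsymbol\omega_u^n\mid\text{past}]=0,\qquad\mathbb E\|\boldsymbol\omega_u^n\|^2\le(\sigma_u^n)^2.\tag{3}
$$

For the $\delta_u$-bit quantizer of [1], $\sigma_u^2=\sum_v(\bar g_{u,v}-\underline g_{u,v})^2/(4(2^{\delta_u}-1)^2)$, where $[\underline g_{u,v},\bar g_{u,v}]$ is the magnitude range of entry $v$. The server updates

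$$
\boldsymbol w^{n+1}=\boldsymbol w^n-\eta\bar{\boldsymbol g}^n,\qquad \bar{\boldsymbol g}^n=\sum_uW_u^n\big(\nabla F_u(\hat{\boldsymbol w}_u^n)+\boldsymbol\omega_u^n\big),\qquad W_u^n=\frac{a_u\alpha_u^n}{Z^n}.\tag{4}
$$

## 3 Convergence Analysis of FL

### 3.1 Basic Assumptions

- **Assumption 1.** Each $\nabla F_u$ is $L$-Lipschitz, and $\Delta<\infty$.
- **Assumption 2.** $\mathbb E\|\boldsymbol w^n\|^2\le D^2$ for $n\le\Omega$, where $D>0$.
- **Assumption 3.** $\mathbb E\|\nabla F_u(\boldsymbol w^n)\|^2\le\upsilon_1+\upsilon_2\mathbb E\|\nabla F(\boldsymbol w^n)\|^2$ for all $u$ and $n\le\Omega$, where $\upsilon_1>0$ and $\upsilon_2\ge0$.

Hou et al. state smoothness for $F$, but step (g) of their proof applies it to each $F_u$. They impose Assumption 3 for each sample and without expectations. We call that the *pointwise* form, and it implies ours. We do not need their second derivatives.

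Put $G(r)=\sqrt{\upsilon_1+\upsilon_2r^2}$. Since $\nabla F$ is an average of the $\nabla F_u$, Assumption 3 alone gives

$$
\mathbb E\|\nabla F(\boldsymbol w^n)\|^2\le\frac{\upsilon_1}{1-\upsilon_2}\qquad\text{if }\upsilon_2<1.\tag{5}
$$

So (1) applies only when the gradients are already bounded.

### 3.2 Convergence Analysis

For each iteration, define

$$
\beta_u=\mathbb EW_u,\qquad \theta(c)=\sum_u|a_u-c\beta_u|,\qquad \nu=\sum_u\operatorname{Var}W_u,
$$

$$
\kappa=L\sum_u\beta_u\sqrt{\rho_u},\qquad\bar\kappa=L\max_u\sqrt{\rho_u},\qquad\sigma^2=\sum_u\mathbb E[W_u^2]\,\sigma_u^2 .
$$

These quantities require only one-dimensional integrals. Indeed, $Z^{-j}=\int_0^\infty t^{j-1}e^{-tZ}dt$ for $j=1,2$, so

$$
\mathbb E[(W_u)^j]=\frac{(a_u)^js_u}{P}\int_0^\infty t^{j-1}e^{-a_ut}\prod_{v\ne u}(q_v+s_ve^{-a_vt})\,dt .
$$

The weights share a denominator and can be positively correlated. The first lemma shows that this costs only a constant.

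**Lemma 1.** If $x_1,\dots,x_U$ are fixed vectors of norm at most $r$ in a Hilbert space, then $\mathbb E\|\sum_u(W_u-\beta_u)x_u\|^2\le8\nu r^2$.

*Proof:* See Appendix A. ∎

Let $\boldsymbol m^n=\sum_u\beta_u\nabla F_u(\hat{\boldsymbol w}_u^n)$. Let $R_n$, $M_n$ and $X_n$ be the $L^2$ norms $(\mathbb E\|\cdot\|^2)^{1/2}$ of $\nabla F(\boldsymbol w^n)$, $\boldsymbol m^n$ and $\boldsymbol w^n$. Put $S_n^2=8\nu(G(R_n)+\bar\kappa X_n)^2+\sigma^2$.

**Lemma 2.** Under Assumptions 1 and 3, $\mathbb E\|\bar{\boldsymbol g}^n-\boldsymbol m^n\|^2\le S_n^2$. Moreover, for every $c>0$,

$$
R_n^2+c(c-h)M_n^2\le\frac{2c}{\eta}\mathbb E[F(\boldsymbol w^n)-F(\boldsymbol w^{n+1})]+\big(\theta(c)G(R_n)+c\kappa X_n\big)^2+chS_n^2.\tag{6}
$$

*Proof:* See Appendix B. ∎

The parameter $c$ belongs to the analysis only. It expresses that a rescaled gradient is still a descent direction.

**Theorem 1.** Let Assumptions 1–3 hold, let $c\ge h$ and let $\varepsilon>0$. Put

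$$
A^n=\theta^n(c)^2+8ch\nu^n,\qquad B^n=c^2(\kappa^n)^2+8ch\nu^n(\bar\kappa^n)^2.\tag{7}
$$

If $\mu=(1+\varepsilon)\upsilon_2\max_nA^n<1$, then

$$
\mathcal E_\Omega\le\frac{2c\Delta}{(1-\mu)\eta T}+\frac1T\sum_{n=0}^\Omega\frac{(1+\varepsilon)\upsilon_1A^n+(1+1/\varepsilon)D^2B^n+ch(\sigma^n)^2}{1-\mu}.\tag{8}
$$

When $c=h=1$, the same statement also holds with

$$
A^n=4\Big(\sum_ua_uq_u^n\Big)^2+4\sum_ua_u^2q_u^ns_u^n,\qquad B^n=L^2\sum_u\beta_u^n\rho_u^n.\tag{9}
$$

*Proof:* See Appendix B. ∎

**Remark 1.** In (9), $A^n=4\mathbb E_0(1-Z^n)^2\le4\sum_ua_uq_u^n$. Taking $\varepsilon=1$ gives $\mu\le8\upsilon_2$, so (8) improves (1) term by term.

We now turn to the exact gap. For $c\ge0$ with $\upsilon_2\theta(c)^2<1$, let $r(c)$ be the unique solution of $r=\theta(c)G(r)+c\kappa D$:

$$
r(c)=\frac{c\kappa D+\theta(c)\sqrt{\upsilon_1\big(1-\upsilon_2\theta(c)^2\big)+\upsilon_2c^2\kappa^2D^2}}{1-\upsilon_2\theta(c)^2}.
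$$

Otherwise put $r(c)=\infty$. With $\mathcal C=\{0,a_1/\beta_1,\dots,a_U/\beta_U\}$, define

$$
\boxed{\;\Gamma^\star=\min_{c\in\mathcal C}r(c)^2\;}\qquad\text{and}\qquad\theta_\star=\min_{c\in\mathcal C}\theta(c).
$$

Thus $\Gamma^\star<\infty$ if and only if $\upsilon_2\theta_\star^2<1$.

**Theorem 2 (exact gap).** Consider static strategies. Let $\eta=\eta(\Omega)$ satisfy $\eta\Omega\to\infty$ and $\eta\ln\Omega\to0$.

(a) Every instance that satisfies Assumptions 1–3 for all large $\Omega$ has
$$\mathcal E_\Omega\le\Gamma^\star+O\big(\eta+1/(\eta\Omega)\big).$$

(b) Let $0\le\Gamma<\Gamma^\star$. There is an infinitely differentiable instance that, for all large $\Omega$, satisfies Assumptions 1–3 and
$$\min_{n\le\Omega}\mathbb E\|\nabla F(\boldsymbol w^n)\|^2>\Gamma .$$
This holds for every quantizer obeying (3) that has uniformly bounded errors and keeps zero entries at zero, such as that of [1] with bounded ranges.

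(c) Suppose that $\upsilon_2\theta_\star^2\ge1$, or that $\Gamma<\upsilon_1\theta_\star^2/(1-\upsilon_2\theta_\star^2)$. Then the instance in (b) can be chosen to satisfy the pointwise form of Assumption 3 at every $\boldsymbol w\in\mathbb R^V$.

*Proof:* See Appendix C. ∎

**Remark 2.** The worst-case gap under Assumptions 1–3 is exactly $\Gamma^\star$, and quantization does not affect it. By (c), the threshold $\upsilon_2\theta_\star^2=1$ is also exact under the pointwise assumption of [1]. So is the value of the gap when there is no pruning. With both pruning and transmission bias present, we claim the exact value only for the mean-square form of Assumption 3.

**Remark 3.** The true gap is not monotone in the error rates. Take two devices of equal size, no pruning, and $\upsilon_2<9$.

- If $q_1=q_2=1/2$, then $\Gamma^\star=0$.
- If the first link is improved to $q_1=0$, then $\boldsymbol\beta=(3/4,1/4)$, $\theta_\star=1/3$ and $\Gamma^\star=\upsilon_1/(9-\upsilon_2)$.

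The same change halves the transmission term of (1).

## 4 Performance Evaluation at a Fixed Learning Rate

For static strategies, let $\Gamma(\eta)$ be the supremum of $\limsup_\Omega\mathcal E_\Omega$. It is taken over all instances, and all error laws allowed by (3), for which Assumptions 1–3 hold at every iteration.

**Theorem 3.** Suppose that $\eta\le1/L$, $\upsilon_2\le1/2$, and $\max_u\max\{\sigma_u^2,L^2D^2\rho_u\}\le\upsilon_1\le L^2D^2$. Put

$$
\Xi=\upsilon_1\theta(1)^2+L^2D^2\Big(\sum_ua_u\sqrt{\rho_u}\Big)^2+L\eta\,(\upsilon_1\nu+\sigma^2).
$$

Then $\Xi/49\le\Gamma(\eta)\le47\,\Xi$. The lower bound also holds under the pointwise form of Assumption 3.

*Proof:* See Appendix D. ∎

**Remark 4.** The condition $\upsilon_1\le L^2D^2$ is used only for the lower bound, to give the iterates room to move. The other conditions hold whenever (1) applies and improves on the trivial bound (5).

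**Remark 5.** Let all devices have equal sizes and common parameters $q$, $\rho$ and $\sigma_1$. Then $\theta(1)=0$. If $K$ packets arrive, then $\nu=\mathbb E[(U-K)/(UK)]$ and $\sigma^2=\sigma_1^2\mathbb E[1/K]$. For $K\ge1$ we have $1/K\le2/(K+1)$, and

$$
\mathbb E_0\frac{U-K}{K+1}\le\frac q{1-q},\qquad \mathbb E_0\frac1{K+1}\le\frac1{(1-q)U}.
$$

Conditioning on $K\ge1$ only lowers these two means. At $\eta=1/L$, therefore,

$$
\Xi\le L^2D^2\rho+\frac{2(q\upsilon_1+\sigma_1^2)}{(1-q)U}.
$$

The gap in (1) is at least $3UL^2D^2\rho+12q\upsilon_1+3U\sigma_1^2$.

## 5 Algorithm Design

### 5.1 Balanced Transmission Strategy

Call the links *balanced* if $\beta_u=a_u$ for all $u$. Then $\theta(1)=0$, so $\Gamma^\star\le\kappa^2D^2$ for every $\upsilon_2$. In the sampling model of [3], equal error rates produce balance. Under (4), equal positive error rates fail to do so whenever the data sizes differ (see (E.1)). Balance is nevertheless always attainable.

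**Theorem 4.** Let $\bar s_u\in(0,1]$ be the success probabilities of any power allocation. There are $s_u\in(0,\bar s_u]$, with equality for at least one device, for which the links are balanced. They satisfy $s_u\ge s_v\min_ia_i/\max_ia_i$ for all $u,v$.

*Proof:* See Appendix E. ∎

Device $u$ realizes $s_u$ by withholding each transmission independently with probability $1-s_u/\bar s_u$. The server is unchanged, and the delay and energy per attempt do not increase.

### 5.2 Learning Rate Strategy without Bounded Parameters

Assumption 2 concerns the trajectory and cannot be checked before training. It can be dropped by controlling the product $\eta T$. The term $M_n^2$ in (6) then pays for the pruning error caused by the movement of the parameters.

**Theorem 5.** Consider static strategies.

(a) Let only Assumptions 1 and 3 hold. Fix $\tau,\varepsilon>0$ such that $\gamma=2\kappa\tau/\pi<1$ and $\mu=(1+\varepsilon)\upsilon_2\theta(1)^2/(1-\gamma^2)<1$. With $\eta=\tau/T$,

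$$
\mathcal E_\Omega\le\frac{2\Delta}{(1-\mu)\tau}+\frac{(1+\varepsilon)\upsilon_1\theta(1)^2+(1+1/\varepsilon)\kappa^2\|\boldsymbol w^0\|^2}{(1-\mu)(1-\gamma^2)}+O(T^{-1/2}).
$$

(b) Let $\rho_u=\rho\in(0,1/2]$ for all $u$, let $\Delta>0$, and let $\upsilon_1\ge7L\Delta\sqrt\rho$. There is an instance with $\boldsymbol w^0=0$, initial suboptimality at most $\Delta$ and error-free quantization with the following property. For every $\eta\le1/L$, it satisfies Assumption 1 and the pointwise Assumption 3, and every iterate obeys

$$
\|\nabla F(\boldsymbol w^n)\|^2\ge\frac4\pi L\Delta\sqrt\rho\cdot\frac{(1-\rho^{1/4})(1-\sqrt\rho)^3}{(1+\sqrt\rho)^2}.
$$

*Proof:* See Appendix F. ∎

**Remark 6.** For balanced links and $\boldsymbol w^0=0$, part (a) reads $\mathcal E_\Omega\le2\Delta/\tau+O(T^{-1/2})$. As $\tau\uparrow\pi/(2\kappa)$, the leading term tends to $(4/\pi)L\Delta\sum_ua_u\sqrt{\rho_u}$. Part (b) shows that the constant $4/\pi$ cannot be lowered by any choice of $\eta\le1/L$ or of the stopping time.

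## 6 Conclusion

We determined the worst-case convergence gap of LTFL, exactly for vanishing learning rates and up to absolute constants for fixed ones. Packet errors cause a persistent gap only through the mismatch between mean aggregation weights and data weights, and the devices can remove that mismatch. Pruning remains, and its effect can be bounded without assuming bounded parameters.

The results are theoretical, and the lower bounds concern the update (4) rather than all algorithms. The exact constant at a fixed learning rate remains open, as does the exact joint gap under the pointwise growth assumption.

## References

[1] X. Hou, J. Wang, J. Du, C. Jiang, Y. Ren, and D. Niyato, "Lightweight federated learning over wireless edge networks," arXiv:2507.09546, 2025.

[2] M. Chen, Z. Yang, W. Saad, C. Yin, H. V. Poor, and S. Cui, "A joint learning and communications framework for federated learning over wireless networks," arXiv:1909.07972, 2019.

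[3] Y. Wang, Y. Xu, Q. Shi, and T.-H. Chang, "Quantized federated learning under transmission delay and outage constraints," arXiv:2106.09397, 2021.

[4] A. Rodio, F. Faticanti, O. Marfoq, G. Neglia, and E. Leonardi, "Federated learning under heterogeneous and correlated client availability," *IEEE INFOCOM*, 2023.

[5] A. Tyurin and P. Richtárik, "A computation and communication efficient method for distributed nonconvex problems in the partial participation setting," arXiv:2205.15580, 2022.

[6] T. Lin, S. U. Stich, L. Barba, D. Dmitriev, and M. Jaggi, "Dynamic model pruning with feedback," *ICLR*, 2020.

[7] J. Ren, W. Ni, and H. Tian, "Towards communication-learning trade-off for federated learning at the network edge," arXiv:2205.14271, 2022.

[8] A. Khaled and P. Richtárik, "Gradient descent with compressed iterates," *NeurIPS Workshop on Federated Learning*, 2019.

[9] E. Shulgin and P. Richtárik, "Towards a better theoretical understanding of independent subnetwork training," arXiv:2306.16484, 2023.

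[10] A. Ajalloeian and S. U. Stich, "On the convergence of SGD with biased gradients," arXiv:2008.00051, 2020.

[11] A. Shyam and B. Bullins, "On the limits of biased derivative information for nonconvex stochastic optimization," arXiv:2606.19553, 2026.

[12] L. Su, M. Xiang, J. Xu, and P. Yang, "Federated learning in the presence of adversarial client unavailability: Minimax rates," arXiv:2305.19971, 2023.

[13] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[14] K. Azuma, "Weighted sums of certain dependent random variables," *Tôhoku Math. J.*, vol. 19, 1967.

[15] K. Fan, O. Taussky, and J. Todd, "Discrete analogs of inequalities of Wirtinger," *Monatsh. Math.*, vol. 59, 1955.

## Appendix A: Proof of Lemma 1

Number the devices so that $s_1$ is largest. Define $f(\boldsymbol\alpha)=\sum_uW_ux_u$ if $Z>0$, and $f(0)=x_1$. Write $\operatorname{Var}f=\mathbb E\|f-\mathbb Ef\|^2$. Then

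$$
\operatorname{Var}_0f\ge P\,\mathbb E\|f-\mathbb E_0f\|^2\ge P\operatorname{Var}f .
$$

The Efron–Stein inequality [13, Theorem 3.1], applied to each coordinate, states that

$$
\operatorname{Var}_0f\le\sum_us_uq_u\,\mathbb E_0\big\|f|_{\alpha_u=1}-f|_{\alpha_u=0}\big\|^2 .
$$

Let $Z_u=\sum_{v\ne u}a_v\alpha_v$ and $Y_u=a_u/(a_u+Z_u)$. The difference above equals $Y_u(x_u-f|_{\alpha_u=0})$, so its norm is at most $2rY_u$. It vanishes when $u=1$ and $Z_1=0$. Since $\mathbb EW_u^2=s_u\mathbb E_0Y_u^2/P$, we obtain

$$
\operatorname{Var}f\le4r^2\Big(\frac{s_1q_1}{P}\mathbb E_0[Y_1^2\mathbf 1_{Z_1>0}]+\sum_{u\ge2}q_u\mathbb EW_u^2\Big).\tag{A.1}
$$

The first term in the parentheses equals $\mathbb E\operatorname{Var}(W_1\mid\alpha_2,\dots,\alpha_U)$, which is at most $\operatorname{Var}W_1$.

For $u\ge2$, Cauchy–Schwarz gives $\beta_u^2\le(s_u/P)\mathbb EW_u^2$. Also $P\ge s_u+q_us_1\ge s_u(1+q_u)$. Hence

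$$
\operatorname{Var}W_u\ge\frac{q_u}{1+q_u}\mathbb EW_u^2\ge\frac{q_u}2\mathbb EW_u^2 .
$$

Substituting into (A.1) gives $\operatorname{Var}f\le8\nu r^2$. ∎

## Appendix B: Proofs of Lemma 2 and Theorem 1

All second moments are finite by induction, because the gradients grow at most linearly. Fix $n$ and write

$$
\boldsymbol g=\nabla F(\boldsymbol w^n),\qquad\boldsymbol g_u=\nabla F_u(\boldsymbol w^n),\qquad\boldsymbol p_u=\nabla F_u(\hat{\boldsymbol w}_u^n)-\boldsymbol g_u .
$$

By Assumption 3 and (2), the $L^2$ norms of $\boldsymbol g_u$ and $\boldsymbol p_u$ are at most $G(R_n)$ and $L\sqrt{\rho_u}X_n$.

**Lemma 2.** We have

$$
\bar{\boldsymbol g}-\boldsymbol m=\sum_u(W_u-\beta_u)(\boldsymbol g_u+\boldsymbol p_u)+\sum_uW_u\boldsymbol\omega_u .
$$

Both sums have mean zero given the past, and they are orthogonal in $L^2$. The weights are independent of the past, so Lemma 1 applies to the first sum in the Hilbert space $L^2$. The second sum has second moment at most $\sigma^2$. This proves the variance bound.

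Smoothness gives

$$
F(\boldsymbol w^n)-F(\boldsymbol w^{n+1})\ge\eta\langle\boldsymbol g,\bar{\boldsymbol g}\rangle-\tfrac{\eta h}2\|\bar{\boldsymbol g}\|^2.\tag{B.1}
$$

As in the usual analysis of biased gradients [10], we expand the inner product, here as

$$
2c\langle\boldsymbol g,\boldsymbol m\rangle=\|\boldsymbol g\|^2+c^2\|\boldsymbol m\|^2-\|\boldsymbol g-c\boldsymbol m\|^2 .
$$

Taking expectations in (B.1) yields

$$
\frac{2c}\eta\mathbb E[F(\boldsymbol w^n)-F(\boldsymbol w^{n+1})]\ge R_n^2+c(c-h)M_n^2-\mathbb E\|\boldsymbol g-c\boldsymbol m\|^2-chS_n^2 .
$$

Finally, $\boldsymbol g-c\boldsymbol m=\sum_u(a_u-c\beta_u)\boldsymbol g_u-c\sum_u\beta_u\boldsymbol p_u$ has $L^2$ norm at most $\theta(c)G(R_n)+c\kappa X_n$. This proves (6). ∎

**Theorem 1.** In (6), drop the term in $M_n^2$ and use $X_n\le D$. The triangle inequality in $\mathbb R^2$ gives

$$
R_n^2\le\frac{2c}\eta\mathbb E[F(\boldsymbol w^n)-F(\boldsymbol w^{n+1})]+\big(\sqrt{A^n}\,G(R_n)+\sqrt{B^n}\,D\big)^2+ch(\sigma^n)^2.\tag{B.2}
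$$

Apply $(x+y)^2\le(1+\varepsilon)x^2+(1+1/\varepsilon)y^2$. The resulting coefficient of $R_n^2$ on the right is at most $\mu$. Moving that term to the left and summing over $n$ proves (8).

For $c=h=1$, (B.1) gives

$$
R_n^2\le2L\,\mathbb E[F(\boldsymbol w^n)-F(\boldsymbol w^{n+1})]+\mathbb E\|\bar{\boldsymbol g}-\boldsymbol g\|^2 .
$$

Following [1], split

$$
\bar{\boldsymbol g}-\boldsymbol g=\sum_u(W_u-a_u)\boldsymbol g_u+\sum_uW_u\boldsymbol p_u+\sum_uW_u\boldsymbol\omega_u .
$$

Since $\sum_u|W_u-a_u|=2(1-Z)$, the first sum has second moment at most $4\mathbb E(1-Z)^2G(R_n)^2$. Conditioning on $Z>0$ removes the largest value of $(1-Z)^2$. Hence $4\mathbb E(1-Z)^2\le4\mathbb E_0(1-Z)^2=A^n$, with $A^n$ from (9).

By convexity, the second sum has second moment at most $B^nD^2$. The third is orthogonal to both. So (B.2) holds with (9), and the rest of the proof is unchanged. ∎

**Averaged form.** For static strategies, let $R$, $M$ and $X$ be the root mean squares of $R_n$, $M_n$ and $X_n$ over $0\le n\le\Omega$. Thus $R^2=\mathcal E_\Omega$. Put $S^2=8\nu(G(R)+\bar\kappa X)^2+\sigma^2$. Minkowski's inequality gives $T^{-1}\sum_nS_n^2\le S^2$, and averaging (6) gives

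$$
R^2+c(c-h)M^2\le\frac{2c\Delta}{\eta T}+\big(\theta(c)G(R)+c\kappa X\big)^2+chS^2.\tag{B.3}
$$

## Appendix C: Proof of Theorem 2

**Part (a).** Assume $\Gamma^\star<\infty$, and let $c\in\mathcal C$ attain it. If $c=0$, the claim is (5). Otherwise $h\le c$ for large $\Omega$.

The function $H(r)=\theta(c)G(r)+c\kappa D$ is nondecreasing and fixes $r(c)$. Its Lipschitz constant is at most $\ell=\theta(c)\sqrt{\upsilon_2}<1$. If $R\ge r(c)$, then

$$
R-H(R)\ge(1-\ell)(R-r(c)),\qquad R+H(R)\ge R+r(c).
$$

Multiply these inequalities and use (B.3) with $X\le D$:

$$
(1-\ell)\big(R^2-r(c)^2\big)\le R^2-H(R)^2\le\frac{2c\Delta}{\eta T}+O(\eta)(1+R^2).
$$

Since $\eta\to0$, this rearranges to the claim.

**Part (b).** We build a locally stable equilibrium of the mean update at which the true gradient is large.

*Step 1: choice of the gradients.* Fix $\sqrt\Gamma<r<r'<\sqrt{\Gamma^\star}$. For every $c\in\mathcal C$,

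$$
\theta(c)G(r')+c\kappa D>r'.\tag{C.1}
$$

If $\upsilon_2\theta(c)^2<1$, this follows from $r'<r(c)$. Otherwise it follows from $G(r')>\sqrt{\upsilon_2}\,r'$.

The left side of (C.1) is piecewise linear in $c$, with breakpoints in $\mathcal C$, and it increases after the last one. So (C.1) holds for all $c\ge0$. By linear programming duality,

$$
\max\Big\{\sum_ua_ux_u:\ |x_u|\le G(r'),\ \sum_u\beta_ux_u\le\kappa D\Big\}=\min_{c\ge0}\big[\theta(c)G(r')+c\kappa D\big]>r'.
$$

At a maximizer, either the last constraint is tight or every $x_u$ equals $G(r')$. In both cases $\sum_u\beta_ux_u\ge0$.

Scale a maximizer so that its objective value is $r$. The scale factor is below $r/r'$, and $(r/r')G(r')<G(r)$. We obtain numbers $x_u$ and $D_0\in[0,D)$ with

$$
\sum_ua_ux_u=r,\qquad x_u^2<\upsilon_1+\upsilon_2r^2,\qquad\sum_u\beta_ux_u=\kappa D_0.\tag{C.2}
$$

Put $z_u=x_u-LD_0\sqrt{\rho_u}$. Then $\sum_u\beta_uz_u=0$.

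*Step 2: the losses.* Fix $D_1\in(D_0,D)$ and a small $b>0$. Let

$$
\boldsymbol w^0=\frac{D_1}{\sqrt V}(1,\dots,1)+2b\,\boldsymbol e_1,\qquad\text{with }\|\boldsymbol w^0\|<D .
$$

At all points $\boldsymbol w^0+\xi\boldsymbol e_1$ with $|\xi|\le b$, device $u$ prunes the same set of entries, and this set excludes the first entry. Let $\boldsymbol v_u$ be its indicator vector normalized to length one, with $\boldsymbol v_u=0$ if $\rho_u=0$. Then $\boldsymbol v_u\perp\boldsymbol e_1$ and $\langle\boldsymbol w^0,\boldsymbol v_u\rangle=D_1\sqrt{\rho_u}$.

For small $b$, there is a smooth, compactly supported function $\lambda_u$ with

$$
|\lambda_u'|\le L,\qquad\lambda_u(\pm D_1\sqrt{\rho_u})=x_u,\qquad\lambda_u(\xi)=z_u+L\xi/2\ \text{ for }|\xi|\le b .
$$

For $\rho_u>0$, mollify a piecewise linear function. This is possible because $|x_u-z_u|<LD_1\sqrt{\rho_u}$. For $\rho_u=0$, the conditions are consistent because $x_u=z_u$.

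Let $\Lambda_u'=\lambda_u$. With $\xi=w_1-w_1^0$ and $y=\langle\boldsymbol w,\boldsymbol v_u\rangle$, give every sample of device $u$ the loss

$$
F_u(\boldsymbol w)=\tfrac12\big[\Lambda_u(\xi+y)+\Lambda_u(\xi-y)\big].
$$

This function is bounded. Its Hessian eigenvalues lie in $\{0,\lambda_u'(\xi+y),\lambda_u'(\xi-y)\}$, so Assumption 1 holds. Its gradient is bounded and equals

$$
\tfrac12\big[\lambda_u(\xi+y)+\lambda_u(\xi-y)\big]\boldsymbol e_1+\tfrac12\big[\lambda_u(\xi+y)-\lambda_u(\xi-y)\big]\boldsymbol v_u .
$$

Hence $\nabla F_u(\boldsymbol w^0)=x_u\boldsymbol e_1$. At the pruned version of $\boldsymbol w^0+\xi\boldsymbol e_1$ with $|\xi|\le b$, we have $y=0$, and the gradient is $(z_u+L\xi/2)\boldsymbol e_1$.

*Step 3: the iterates stay near $\boldsymbol w^0$.* Take $\Omega$ large enough that $h\le1$. Fix $b'\in(0,b]$, and let $n_0$ be the first $n$ with $|\xi^n|>b'$. For $n<n_0$, only the first entry moves, and

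$$
\xi^{n+1}=(1-h/2)\xi^n-\eta\zeta^n,\qquad\zeta^n=\sum_uW_u^n(z_u+\omega_{u,1}^n).
$$

Set $\zeta^n=0$ for $n\ge n_0$. Since $\sum_u\beta_uz_u=0$, the $\zeta^n$ are martingale differences. They are bounded by some constant $K>0$.

Azuma's inequality [14] states that a sum of martingale differences bounded by $k_j$ exceeds $t$ in modulus with probability at most $2\exp(-t^2/(2\sum_jk_j^2))$. Apply it to $\eta\sum_{j<n}(1-h/2)^{n-1-j}\zeta^j$ for each $1\le n\le\Omega$. Here $\sum_jk_j^2\le2K^2\eta/L$, so

$$
\Pr(n_0\le\Omega)\le2\Omega\exp\Big(-\frac{Lb'^2}{4K^2\eta}\Big).
$$

Since $\eta\ln\Omega\to0$, this decays faster than any power of $\Omega$. The updates are bounded, so $\|\boldsymbol w^n-\boldsymbol w^0\|=O(\Omega)$ surely. As $b'$ was arbitrary,

$$
\max_{n\le\Omega}\mathbb E\|\boldsymbol w^n-\boldsymbol w^0\|^2\to0 .
$$

The gradients are Lipschitz. Therefore, uniformly in $n\le\Omega$,

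$$
\mathbb E\|\boldsymbol w^n\|^2\to\|\boldsymbol w^0\|^2<D^2,\qquad\mathbb E\|\nabla F_u(\boldsymbol w^n)\|^2\to x_u^2,\qquad\mathbb E\|\nabla F(\boldsymbol w^n)\|^2\to r^2>\Gamma .
$$

Together with the strict inequality in (C.2), these limits give Assumptions 2 and 3 for large $\Omega$. This proves (b).

**Part (c).** Replacing $\kappa$ by $0$ turns $\Gamma^\star$ into $\upsilon_1\theta_\star^2/(1-\upsilon_2\theta_\star^2)$, or into $\infty$ if $\upsilon_2\theta_\star^2\ge1$. Run Step 1 with this replacement, so that $\sum_u\beta_ux_u=0$, and put $z_u=x_u$.

In Step 2, use $F_u=\Lambda_u(\xi)$ with $\lambda_u=x_u\chi+\psi$. The functions $\chi$ and $\psi$ are smooth and compactly supported, and are chosen so that

- $0\le\chi\le1$, $\chi=1$ near $0$, and $|x_u\chi'|\le L/2$ for all $u$;
- $\psi(\xi)=L\xi/2$ near $0$, and $|\psi'|\le L/2$.

By (C.2) and $\upsilon_1>0$, we have $(tx_u)^2<\upsilon_1+\upsilon_2(tr)^2$ for all $t\in[0,1]$. If $\sup|\psi|$ is small enough, compactness gives

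$$
(x_u\chi+\psi)^2\le\upsilon_1+\upsilon_2(r\chi+\psi)^2
$$

everywhere. This is the pointwise assumption. Step 3 applies unchanged. ∎

## Appendix D: Proof of Theorem 3

Write $\theta=\theta(1)$ and $\kappa_a=L\sum_ua_u\sqrt{\rho_u}$.

*Upper bound.* By (5), $G(R)\le\sqrt{2\upsilon_1}$. The hypotheses give $\bar\kappa D\le\sqrt{\upsilon_1}$, and hence $\kappa D\le\kappa_aD+\theta\sqrt{\upsilon_1}$. Using (B.3) with $c=1$,

$$
\limsup_\Omega R^2\le\big((1+\sqrt2)\theta\sqrt{\upsilon_1}+\kappa_aD\big)^2+h\big(8(1+\sqrt2)^2\upsilon_1\nu+\sigma^2\big)\le47\,\Xi .
$$

*Lower bound, pruning term.* Use Step 2 of Appendix C with $x_u=LD_0\sqrt{\rho_u}$, $z_u=0$ and no quantization error. Every transmitted gradient is zero, so the model never moves. Since $x_u^2\le\upsilon_1$, the pointwise assumption holds. The true gradient has norm $\kappa_aD_0$. Letting $D_0\uparrow D$ gives $\Gamma(\eta)\ge\kappa_a^2D^2$.

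*Lower bound, remaining terms.* Let $\boldsymbol w^0=(D/2)\boldsymbol e_1$ and $\xi=w_1-D/2$. Take

$$
F_u=\tfrac L2\xi^2+x_u\xi,\qquad|x_u|\le\sqrt{\upsilon_1}/4,
$$

and let $\boldsymbol\omega_u^n=\pm(\sigma_u/4)\boldsymbol e_1$ with independent fair signs. The iterates are multiples of $\boldsymbol e_1$, so pruning leaves them unchanged. Thus

$$
L\xi^{n+1}=(1-h)L\xi^n-h\sum_uW_u^n(x_u+\omega_{u,1}^n).
$$

By induction, $|L\xi^n|\le\sqrt{\upsilon_1}/2\le LD/2$. Hence $\|\boldsymbol w^n\|\le D$ and $\|\nabla F_u(\boldsymbol w^n)\|^2\le\upsilon_1$ surely. The limiting mean and variance of this linear recursion give

$$
\lim_n\mathbb E\|\nabla F(\boldsymbol w^n)\|^2=\Big(\sum_u(a_u-\beta_u)x_u\Big)^2+\frac h{2-h}\Big(\operatorname{Var}\sum_uW_ux_u+\frac{\sigma^2}{16}\Big).
$$

Choosing $x_u=\operatorname{sign}(a_u-\beta_u)\sqrt{\upsilon_1}/4$ gives $\Gamma(\eta)\ge\upsilon_1\theta^2/16$.

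Next, average over all sign patterns $x_u=\pm\sqrt{\upsilon_1}/4$. The average of $\operatorname{Var}\sum_uW_ux_u$ is $\upsilon_1\nu/16$. So some pattern gives $\Gamma(\eta)\ge h(\upsilon_1\nu+\sigma^2)/32$.

The three lower bounds together yield $\Xi\le(1+16+32)\Gamma(\eta)$. ∎

## Appendix E: Proof of Theorem 4

Let $J_u(\boldsymbol s)=\mathbb E_0[1/(a_u+Z_u)]$, with $Z_u$ as in Appendix A. This function is positive and continuous, and $\beta_u=a_us_uJ_u/P$. Put $t(\boldsymbol s)=\min_v\bar s_vJ_v(\boldsymbol s)>0$.

The map $\boldsymbol s\mapsto(t(\boldsymbol s)/J_u(\boldsymbol s))_u$ is continuous and sends $\prod_u[0,\bar s_u]$ into itself. By Brouwer's theorem it has a fixed point. At that point every $s_u$ is positive, and $s_v=\bar s_v$ for an index attaining the minimum. Moreover, $s_uJ_u$ does not depend on $u$. So $\boldsymbol\beta$ is proportional to $\boldsymbol a$, and since both sum to one they are equal.

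For $u\ne v$, let $Z'=\sum_{i\ne u,v}a_i\alpha_i$. Cancelling the common term in $s_uJ_u=s_vJ_v$ gives

$$
s_uq_v\,\mathbb E_0\frac1{a_u+Z'}=s_vq_u\,\mathbb E_0\frac1{a_v+Z'}.\tag{E.1}
$$

With $k=\min_ia_i/\max_ia_i$, this implies $s_uq_v\ge ks_vq_u$. Equivalently, $s_u(1-(1-k)s_v)\ge ks_v$. Hence $s_u\ge ks_v$. ∎

## Appendix F: Proof of Theorem 5

**Part (a).** The discrete Wirtinger inequality [15] states that if $y_0=0$, then

$$
\sum_{n=1}^\Omega(y_n-y_{n-1})^2\ge4\sin^2\Big(\frac\pi{4\Omega+2}\Big)\sum_{n=1}^\Omega y_n^2 .
$$

From $\sin x\ge x-x^3/6$ we get $2\sin(\pi/(4T-2))\ge\pi/(2T)$. Now write

$$
\boldsymbol w^n=\boldsymbol w^0-\eta\sum_{j<n}\boldsymbol m^j-\eta\sum_{j<n}(\bar{\boldsymbol g}^j-\boldsymbol m^j).
$$

Apply the inequality to each coordinate of the first sum. The second sum is a martingale with second moment at most $TS^2$. By Minkowski's inequality,

$$
X\le\|\boldsymbol w^0\|+\frac{2\tau}\pi M+\frac{\tau S}{\sqrt T}.\tag{F.1}
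$$

Below, $C$ denotes constants that depend only on the fixed parameters, $\Delta$ and $\|\boldsymbol w^0\|$. By definition, $S\le C(1+R+X)$. So (F.1) gives $S\le C(1+R+M)$ for large $T$. Insert these bounds into (B.3) with $c=1$, $h=L\tau/T$ and $\theta=\theta(1)$:

$$
R^2+M^2\le\frac{2\Delta}\tau+\big(\theta G(R)+\kappa\|\boldsymbol w^0\|+\gamma M\big)^2+\frac{C(1+R^2+M^2)}{\sqrt T}.\tag{F.2}
$$

We have $G(R)\le\sqrt{\upsilon_1}+\sqrt{\upsilon_2}R$, and Cauchy–Schwarz gives

$$
(\theta\sqrt{\upsilon_2}R+\gamma M)^2\le(\upsilon_2\theta^2+\gamma^2)(R^2+M^2).
$$

The condition $\mu<1$ implies $\upsilon_2\theta^2+\gamma^2<1$. Therefore (F.2) forces $R^2+M^2\le C$ for large $T$.

Finally, $(x+\gamma M)^2-M^2\le x^2/(1-\gamma^2)$ for all real $x$. Hence

$$
R^2\le\frac{2\Delta}\tau+\frac{(\theta G(R)+\kappa\|\boldsymbol w^0\|)^2}{1-\gamma^2}+O(T^{-1/2}).
$$

Splitting the square as after (B.2) and rearranging proves (a).

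**Part (b).** Let $\boldsymbol j=(1,\dots,1)/\sqrt V$. Let $\boldsymbol v$ be the normalized indicator of the entries pruned from $\boldsymbol j$, so that $\langle\boldsymbol j,\boldsymbol v\rangle=\sqrt\rho$. Put

$$
L'=(1-\rho^{1/4})L,\qquad k=L'\sqrt\rho,\qquad g=\sqrt{4k\Delta/\pi},\qquad K=\rho^{-1/4}.
$$

Define $\psi(t)=\min\{\sqrt{1-t^2},K(1-t)\}$ on $[0,1]$, extended by $1$ to the left and by $0$ to the right. On $[0,1]$, the square-root branch is active up to

$$
t_0=\frac{K^2-1}{K^2+1}=\frac{1-\sqrt\rho}{1+\sqrt\rho}.
$$

Up to $t_0$ its slope has modulus at most $(K^2-1)/(2K)$, so $\psi$ is $K$-Lipschitz. Also $\psi(t)^2+t^2\ge t_0^2$ for all $t\ge0$.

Let $\phi'(x)=-g\,\psi(kx/g)$, and give all samples of all devices the loss

$$
F(\boldsymbol w)=\phi(\langle\boldsymbol w,\boldsymbol j\rangle)+\tfrac{L'}2\langle\boldsymbol w,\boldsymbol v\rangle^2 .
$$

Its gradient has Lipschitz constant at most $kK+L'\le L$. Moreover,

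$$
F(0)-\inf F\le\frac{g^2}k\int_0^1\sqrt{1-t^2}\,dt=\Delta .
$$

Pruning maps $x\boldsymbol j$ to $x(\boldsymbol j-\sqrt\rho\,\boldsymbol v)$. This point is orthogonal to $\boldsymbol v$, and the gradient there is $\phi'((1-\rho)x)\boldsymbol j$. Whichever packets arrive, it follows that $\boldsymbol w^n=x^n\boldsymbol j$ with $x^n\ge0$.

With $t=kx^n/g$, the true gradient is $g(-\psi(t)\boldsymbol j+t\boldsymbol v)$. Therefore

$$
\|\nabla F(\boldsymbol w^n)\|^2=g^2\big(\psi(t)^2+t^2-2\sqrt\rho\,t\psi(t)\big)\ge(1-\sqrt\rho)\,t_0^2\,g^2,
$$

which is the stated bound.

It remains to check the pointwise assumption. The numbers $y^n=(1-\rho)kx^n/g$ satisfy

$$
y^{n+1}=y^n+\eta k(1-\rho)\psi(y^n).
$$

Since $\psi(y)\le K(1-y)$ on $[0,1]$ and $\eta kK\le1$, they stay in $[0,1]$. Thus $t\le1/(1-\rho)\le2$, and

$$
\|\nabla F(\boldsymbol w^n)\|^2\le5g^2\le7L\Delta\sqrt\rho\le\upsilon_1 .
$$

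This completes the proof. ∎
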